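# Optimal Load Control with Randomly Sampled Frequency: A Sharp Network-Independent Update Rate for Linearized Swing Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-based load control is known to steer the linearized swing dynamics of any lossless, damped network to the solution of an optimal load control (OLC) problem, provided the loads measure and act continuously. We show that they need not. Each of finitely many loads may apply the same law only at the ticks of its own independent random clock. For a load with $1/\alpha$-strongly convex disutility at a bus of inertia $M>0$, we require that the density of its waiting time decay at rate at least $\alpha/M$. For a Poisson clock this means a rate $\lambda\ge\alpha/M$. Every trajectory then converges to the optimum almost surely, whatever the topology, the line parameters and the number of loads. Convergence is exponential if all disutilities are strongly convex. As a guarantee for all networks the Poisson threshold is exact: below it, convergence has probability zero from every non-optimal state of some lightly damped star. Periodic sampling fails on some star for every period and every gain.

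## I. Introduction

Controllable loads can help to rebalance a power network within seconds of a disturbance, using only the frequency at their own bus. Zhao, Topcu and Low [1] showed that they can do so optimally. If each load follows the inverse of its marginal disutility, the linearized swing dynamics become a primal-dual algorithm, and every trajectory converges to the solution of an *optimal load control (OLC)* problem [1, Theorem 2]. The theorem holds on every connected network, so a load needs no knowledge of the grid. It assumes, however, that the loads act continuously. Real devices sample and hold. The simulations of [1] use a period of 250 ms, which the theorem does not cover.

The theorem has since been extended in several directions. Zhao, Topcu, Li and Low [2] weakened the conditions on the disutilities and admitted buses without inertia. Nonlinear power flows and generator dynamics are treated locally in [3], [4], frequency restoration and line limits in [5], and on-off loads in [6]. In these analyses the frequency is monitored continuously. The discrete-time scheme of [7] models the network by a single frequency.

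Randomization is an established way to keep loads from acting in unison; see, e.g., the mean-field design in [8]. The closest work we know is that of Vincent *et al.* [9], who use random response times to obtain stability guarantees for primary frequency control. To our knowledge, their analysis concerns the aggregate response of a large population. The general theory of renewal sampling [10] gives stability tests for a given plant. We know of no earlier network-independent guarantee of exact convergence for finitely many nonlinear loads that sample asynchronously.

In this paper we prove such a guarantee for the linearized lossless model, without changing the control law. Each sampling load must have a strongly convex disutility and sit at a bus with inertia. It must also satisfy one inequality involving only its own gain, its own clock and that inertia. When no load samples, the result reduces to the convergence theorems of [1] and [2]. We also prove that the inequality is the best network-independent condition for Poisson clocks, and that no such condition exists for periodic clocks.

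Section II sets up the model. Section III states the results and discusses them. Section IV proves convergence, Section V works out two examples, and Section VI concludes. The counterexamples are constructed in the appendix.

## II. Problem formulation

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\mathbb E$ for expectation. The letter $\kappa$ denotes positive constants that may change from line to line. When a load $l$ and a bus $j$ appear together, $j$ is the bus of $l$.

### A. Transmission network model

The network is a connected graph with bus set $\mathcal V$ and incidence matrix $C$. Bus $j$ has inertia $M_j\ge0$, damping $D_j>0$, a constant disturbance $P^m_j$ and a finite set $\mathcal L(j)$ of controllable loads. The deviations $\omega$, $P$ and $d$ of the frequencies, branch flows and loads obey

$$M_j\dot\omega_j=P_j^m-D_j\omega_j-\sum_{l\in\mathcal L(j)}d_l-(CP)_j,\tag{1}$$

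$$\dot P=\Xi C^T\omega,\tag{2}$$

where $\Xi$ is the diagonal matrix of positive line coefficients. This is the model of [1] when all $M_j>0$. As in [2], equation (1) is algebraic when $M_j=0$.

### B. Optimal load control

Let $\hat d_j$ denote the frequency-sensitive load, which equals $D_j\omega_j$ along trajectories. The problem posed in [1] is

**OLC**

$$\min_{\underline d\le d\le\overline d,\ \hat d}\ \sum_l c_l(d_l)+\sum_j\frac{\hat d_j^2}{2D_j}\qquad\text{subject to}\qquad\sum_l d_l+\sum_j\hat d_j=\sum_jP^m_j .$$

We assume throughout:

**A0:** Each $c_l$ is continuous and strictly convex on the bounded interval $[\underline d_l,\overline d_l]$.

The control law of [1] is

$$f_l(\nu):=\arg\min_{\underline d_l\le d\le \overline d_l}\ \big(c_l(d)-\nu d\big).\tag{3}$$

It is bounded, continuous and nondecreasing. We say that load $l$ has *gain* $\alpha_l\in(0,\infty)$ if $c_l(d)-d^2/(2\alpha_l)$ is convex. In that case $f_l$ is $\alpha_l$-Lipschitz.

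Let $\omega^*$ be the unique root of $\sum_jD_j\nu+\sum_lf_l(\nu)=\sum_jP_j^m$. The point $d_l^*=f_l(\omega^*)$, $\hat d^*_j=D_j\omega^*$ is feasible and uniquely minimizes the Lagrangian with multiplier $\omega^*$. It is therefore the unique solution of OLC. Following [1], we call $(d^*,\hat d^*,\omega^*\mathbf 1,P^*)$ a *system optimal* if

$$(CP^*)_j=P^m_j-\hat d_j^*-\sum_{l\in\mathcal L(j)}d^*_l\qquad\text{for all }j.\tag{4}$$

These are the optimality conditions [1, (19)] for the distributed dual of OLC.

The right side of (4) sums to zero, and $C$ maps $\operatorname{range}(\Xi C^T)$ bijectively onto $\mathbf 1^\perp$. Hence (4) has exactly one solution in $P(0)+\operatorname{range}(\Xi C^T)$, the affine space to which (2) confines $P(t)$. From now on $P^*$ is that solution.

### C. Sampled load control

Let $\mathcal S$ be any subset of the loads, called *sampled*. The remaining loads are *continuous* and apply $d_l=f_l(\omega_j)$ at all times. A sampled load stores a value $\mu_l$ and applies

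$$d_l=f_l(\mu_l),\qquad \mu_l\leftarrow\omega_j\ \text{ at each tick of its clock}.\tag{5}$$

The clocks are independent renewal processes, and the waiting times of clock $l$ have density $p_l$.

**A1:** Each $l\in\mathcal S$ has a gain $\alpha_l$ and sits at a bus with $M_j>0$. The density $p_l$ is positive and continuously differentiable on an interval $[0,\overline T_l)$, where $\overline T_l\le\infty$, and vanishes elsewhere. On that interval,

$$p_l'\le-\rho_l\,p_l\qquad\text{for some constant }\rho_l\ge\alpha_l/M_j .\tag{6}$$

A Poisson clock of rate $\lambda_l$ satisfies (6) exactly when $\lambda_l\ge\alpha_l/M_j$. Bounded waiting times are also allowed. An example is the smaller of two independent uniform variables on $[0,M_j/\alpha_l]$.

Let $\tau_l(t)$ be the time since the last tick of clock $l$, and let $h_l(\tau):=p_l(\tau)/\int_\tau^\infty p_l$ be its hazard rate. An *initial state* consists of arbitrary values of $P(0)$, of $\omega_j(0)$ at the buses with inertia, and of $\mu_l(0)\in\mathbb R$ and $\tau_l(0)\in[0,\overline T_l)$ for $l\in\mathcal S$.

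## III. Sampled load control and swing dynamics as a solution of OLC

### A. Key results

We measure the distance from the optimum by

$$\operatorname{err}(t):=|\omega(t)-\omega^*\mathbf 1|^2+|P(t)-P^*|^2+\sum_{l\in\mathcal S}(\mu_l(t)-\omega^*)^2 .$$

**Theorem 1.** Suppose A0 and A1 hold. For every network of Section II-A, every disturbance and every initial state, the following statements hold.

1) Almost surely, $(d(t),\hat d(t),\omega(t),P(t))$ converges to the system optimal $(d^*,\hat d^*,\omega^*\mathbf 1,P^*)$.

2) If the continuous loads also have finite gains, then
$$\mathbb E\operatorname{err}(t)\le\kappa e^{-\beta t}\operatorname{err}(0),\qquad\sup_{t\ge0}e^{\beta t}\operatorname{err}(t)<\infty\ \text{ almost surely}.$$
The rate $\beta>0$ depends only on the network and the gains. The constant $\kappa$ depends also on the initial hazard rates $h_l(\tau_l(0))$.

For the converse, fix $M,\alpha>0$. A *test star* is a star network with all $M_j,D_j>0$, hub inertia $M$ and $P^m=0$. Its only controllable load is a sampled load at the hub, with disutility $d^2/(2\alpha)$ on $[-1,1]$ and a tick at $t=0$. Its unique system optimal is the origin.

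**Theorem 2.** The following statements hold.

1) Let the waiting-time density $p$ be continuously differentiable on $[0,\infty)$, with $p+|p'|$ decaying exponentially. If $p(0)<\alpha/M$, there is a test star on which, from every $(\omega(0),P(0))\ne0$, the probability of converging to the system optimal is zero.

2) Let the clock be periodic. For every period and every $D>0$, there is a test star with hub damping $D$ that has an attracting periodic orbit on which the load alternates between its two limits.

A Poisson clock has $p(0)=\lambda$, so the two theorems meet.

**Corollary 1.** Consider networks whose sampled loads have gain $\alpha$, use independent Poisson clocks of rate $\lambda$, and sit at buses of inertia $M>0$. Almost sure convergence holds on all such networks, from all initial states, if and only if $\lambda\ge\alpha/M$.

The simulations in [1] also include measurement errors and undamped buses. The next result addresses each of these.

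**Theorem 3.** Suppose A0 and A1 hold.

1) Assume all loads have finite gains and the hazard rates are bounded. Let each tick store $\omega_j+\zeta$, where the errors $\zeta$ are independent of each other and of the clocks, and $\mathbb E\zeta^2\le\sigma^2$. Then
$$\mathbb E\operatorname{err}(t)\le\kappa\big(e^{-\beta t/2}\operatorname{err}(0)+\sigma^2\big),$$
where $\kappa$ depends on the network, the gains and the bound on the hazard rates.

2) Assume exact measurements, all $M_j>0$, and $\rho_l>\alpha_l/M_j$ for all $l\in\mathcal S$. Allow $D_j\ge0$, not all zero, with $\hat d_j=0$ in OLC wherever $D_j=0$. If the loop with all loads continuous converges to a system optimal from every initial state, then so does the sampled loop, almost surely.

### B. Implications

1) *Decentralized design.* A load can check (6) from its own data and the inertia of its bus. Different loads may use different clocks.

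2) *No limit on total gain.* Condition (6) bounds each $\alpha_l$ separately and places no bound on $\sum_l\alpha_l$. Any number of loads can join without the others having to sample faster.

3) *Short waiting times must be possible.* A periodic clock with small smooth jitter has $p(0)=0$. By Theorem 2 it fails on some network at every gain.

4) *Transient bound.* Suppose all $M_j>0$, all $f_l(0)=0$, and the system starts from $\omega=0$, $P=0$, $\mu=0$. Under A0 and A1, Lemma 2 below gives $\mathbb E\sum_jM_j\dot\omega_j(t)^2\le\sum_j(P_j^m)^2/M_j$ for all $t$. Thus the weighted mean-square rate of change of frequency never exceeds its value just after the disturbance.

## IV. Convergence analysis

This section proves Theorems 1 and 3. The squared distance to the optimum, which is the Lyapunov function in [1], can increase while a load holds an outdated value. We therefore start from the squared speed of the state and add a term that measures how outdated each load is.

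Both ingredients have precedents. The squared speed is the Krasovskii function used for primal-dual dynamics in [11]. The added term is a payoff gap of the kind used for best-response dynamics in [12]. Pairing the two is the idea of $\delta$-passivity, developed for infinite populations in [13], [14]. Our contribution to the argument is to weight each gap by the hazard rate of its clock. Under (6), the weighted gap then also pays for the jumps of a finite population.

Let $z$ collect $P$ and the frequencies at the buses with inertia, and put
$$\|z\|^2:=\sum_jM_j\omega_j^2+P^T\Xi^{-1}P .$$
Let $z$ and $z'$ solve (1)–(2) with load signals $d$ and $d'$. The branch flow terms cancel, leaving

$$\frac12\frac{d}{dt}\|z-z'\|^2=-\sum_jD_j(\omega_j-\omega_j')^2-\sum_l(\omega_j-\omega'_j)(d_l-d_l').\tag{7}$$

A bus with $M_j=0$ has only continuous loads. There (1) determines $\omega_j$ as a $1/D_j$-Lipschitz function of $(CP)_j$. Between ticks, $z$ therefore solves an autonomous differential equation whose right side is continuous and grows at most linearly. Solutions exist for all time, and they are unique in forward time by (7) and the monotonicity of the $f_l$. The vector $\omega$ is locally Lipschitz in $t$. Almost surely, no two clocks tick together, and each clock ticks infinitely often but finitely often in bounded time.

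Define
$$K:=\tfrac12\|\dot z\|^2=\tfrac12\sum_jM_j\dot\omega_j^2+\tfrac12\,\omega^TC\Xi C^T\omega,$$
and, for $l\in\mathcal S$,
$$e_l:=\omega_j-\mu_l,\qquad\delta_l:=f_l(\omega_j)-f_l(\mu_l),\qquad G_l:=\int_{\mu_l}^{\omega_j}\big(f_l(\nu)-f_l(\mu_l)\big)\,d\nu .$$

Since $f_l$ is nondecreasing and $\alpha_l$-Lipschitz,

$$|\delta_l|\le\alpha_l|e_l|,\qquad\frac{\delta_l^2}{2\alpha_l}\le G_l\le\frac{\alpha_le_l^2}{2}.\tag{8}$$

For the lower bound when $\omega_j\ge\mu_l$, note that the integrand is at least $\max\{0,\delta_l-\alpha_l(\omega_j-\nu)\}$. The other case is symmetric.

**Lemma 1.** Between ticks, $K(t)+\int_0^t\sum_jD_j\dot\omega_j^2$ is nonincreasing. At a tick of load $l$, $K$ jumps by $-\dot\omega_j\delta_l+\delta_l^2/(2M_j)$, evaluated just before the tick.

*Proof:* Take $[t_1,t_2]$ inside an interval without ticks, and apply (7) with $z'(t)=z(t+s)$ for small $s>0$. Sampled loads contribute nothing to the last sum, and continuous loads contribute nonnegative terms. Integrate, divide by $s^2$ and let $s\to0$. Since $z$ is continuously differentiable there and $\omega$ is Lipschitz, we obtain
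$$K(t_2)-K(t_1)\le-\int_{t_1}^{t_2}\sum_jD_j\dot\omega_j^2 .$$
At a tick of $l$, the state $z$ is continuous and $d_l$ jumps by $\delta_l$. So $\dot\omega_j$ jumps by $-\delta_l/M_j$, and the other components of $\dot z$ do not change. ∎

Write $h_l$ for $h_l(\tau_l(t))$. The number of ticks of clock $l$ in $(0,t]$, minus $\int_0^th_l$, is a martingale. Integrals of locally bounded predictable processes against it are local martingales [15]. By independence, both facts hold in the filtration of all the clocks.

We write $\mathcal AX\le A$ if $X(t)-\int_0^tA$ is the sum of a local martingale and a nonincreasing process. Two rules follow.

- Suppose $X-\int A$ is nonincreasing between ticks, and $X$ jumps by $J_l(t^-)$ at ticks of $l$. If each $J_l$ is adapted and right-continuous with left limits, then $\mathcal AX\le A+\sum_lh_lJ_l$.
- If $X,Z\ge0$ and $\mathcal AX\le-Z$, then, because a nonnegative local martingale is a supermartingale,

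$$\mathbb EX(t)+\mathbb E\int_0^tZ\le X(0),\qquad\sup_tX(t)<\infty\ \text{ almost surely}.\tag{9}$$

The hazard rate may be unbounded near $\overline T_l$. The process $h_l$ still has finite left limits, because each waiting time is almost surely less than $\overline T_l$.

Integrating (6) gives $\int_\tau^\infty p_l\le p_l(\tau)/\rho_l$. Differentiating the hazard rate gives $h_l'=h_l^2+h_lp_l'/p_l$. Hence

$$h_l\ge\rho_l\ge\alpha_l/M_j,\qquad h_l'-h_l^2\le-\rho_lh_l.\tag{10}$$

**Lemma 2.** The function $W:=K+\sum_{l\in\mathcal S}h_lG_l$ satisfies

$$\mathcal AW\le-\sum_jD_j\dot\omega_j^2-\frac12\sum_{l\in\mathcal S}h_l\Big(\frac{\rho_l}{\alpha_l}-\frac1{M_j}\Big)\delta_l^2 .$$

*Proof:* Between ticks, $h_lG_l$ has derivative $h_l'G_l+h_l\delta_l\dot\omega_j$. It drops to zero at a tick of $l$ and is unchanged at other ticks. Including the jump of $K$ from Lemma 1, the contribution of load $l$ is

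$$h_l'G_l+h_l\delta_l\dot\omega_j+h_l\Big(-h_lG_l-\dot\omega_j\delta_l+\frac{\delta_l^2}{2M_j}\Big)=(h_l'-h_l^2)G_l+\frac{h_l\delta_l^2}{2M_j}.$$

Now apply (10) and the lower bound in (8). ∎

Next we make the Lyapunov function strict. Put
$$x:=\omega-\omega^*\mathbf 1,\quad\tilde P:=P-P^*,\quad U:=\tfrac12\|z-z^*\|^2,\quad Z:=|x|^2+|\dot\omega|^2+\sum_{l\in\mathcal S}h_le_l^2,$$
where $z^*$ is the state at the system optimal.

**Lemma 3.** There are $\kappa_1,\kappa_2,\kappa_3>0$, depending only on the network and the gains of the sampled loads, such that
$$V:=\kappa_1U+\kappa_2\sum_{l\in\mathcal S}e_l^2+\kappa_3W\qquad\text{satisfies}\qquad\mathcal AV\le-Z .$$

*Proof:* Apply (7) with $z'=z^*$. Every load satisfies $x_j(f_l(\omega_j)-d^*_l)\ge0$, and a sampled load has $d_l=f_l(\omega_j)-\delta_l$. Using (8), (10) and Young's inequality,

$$\dot U\le-\sum_jD_jx_j^2+\sum_{l\in\mathcal S}x_j\delta_l\le-\frac12\sum_jD_jx_j^2+\kappa\sum_{l\in\mathcal S}h_le_l^2 .$$

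Since $e_l$ is reset to zero at each tick of $l$,

$$\mathcal A(e_l^2)\le2e_l\dot\omega_j-h_le_l^2\le-\frac12h_le_l^2+\frac{2M_j}{\alpha_l}\dot\omega_j^2 .$$

By A1 and Lemma 2, $\mathcal AW\le-\sum_jD_j\dot\omega_j^2$. Choose $\kappa_1$, then $\kappa_2$, then $\kappa_3$ large enough. ∎

*Proof of Theorem 1:* By Lemma 3 and (9), $\int_0^\infty Z<\infty$ almost surely. Thus $x$ and $\dot x$ are both square integrable, so $x(t)\to0$. The time of the latest tick of each clock tends to infinity, so $\mu_l\to\omega^*$. By continuity, $d\to d^*$ and $\hat d\to\hat d^*$.

For the branch flows, subtract (4) from (1):

$$(C\tilde P)_j=-M_j\dot\omega_j-D_jx_j-\sum_{l\in\mathcal L(j)}(d_l-d_l^*).\tag{11}$$

The integral of the right side over $[t,t+1]$ tends to zero. Also $\dot P=\Xi C^Tx\to0$. Hence $C\tilde P(t)\to0$. Since $\tilde P\in\operatorname{range}(\Xi C^T)$, we have $|\tilde P|\le\kappa|C\tilde P|$, and statement 1 follows.

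Now let all gains be finite. Then $|d_l-d^*_l|\le\alpha_l(|x_j|+|e_l|)$, with $e_l:=0$ for continuous loads. So (11) gives $|\tilde P|^2\le\kappa Z$, and therefore $U\le\kappa Z$. The other terms of $V$ are at most $\kappa Z$ by (8), (10) and $C^T\omega=C^Tx$. Thus $Z\ge\beta V$ for a constant $\beta>0$ that depends only on the network and the gains.

It follows that $\mathcal A(e^{\beta t}V)\le0$. By (9), $\mathbb EV(t)\le e^{-\beta t}V(0)$, and $e^{\beta t}V(t)$ is almost surely bounded. At a bus without inertia, (11) and monotonicity give $|x_j|\le|(C\tilde P)_j|/D_j$, so $\operatorname{err}\le\kappa V$. Finally, (8) and (11) give
$$V(0)\le\kappa\Big(1+\sum_{l\in\mathcal S}h_l(\tau_l(0))\Big)\operatorname{err}(0).$$
This proves statement 2. ∎

*Proof of Theorem 3:* 1) An error $\zeta$ changes the jump of $d_l$ by at most $\alpha_l|\zeta|$. After the tick, $e_l^2=\zeta^2$ and $G_l\le\alpha_l\zeta^2/2$. The jump of $V$ therefore exceeds its noiseless value by at most $\kappa|\zeta|(|\dot\omega_j|+|e_l|+|\zeta|)$. Average over $\zeta$, multiply by the bounded rates $h_l$, and use Young's inequality. This gives
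$$\mathcal AV\le-\tfrac12Z+\kappa\sigma^2\le-\tfrac12\beta V+\kappa\sigma^2 .$$
Localization and Fatou's lemma, applied to $e^{\beta t/2}V$, yield $\mathbb EV(t)\le e^{-\beta t/2}V(0)+2\kappa\sigma^2/\beta$. Compare $V$ with $\operatorname{err}$ as before.

2) When all $M_j>0$, Lemmas 1 and 2 need only $D_j\ge0$. By (9), almost surely $K$ is bounded and $\int_0^\infty|\delta|^2<\infty$. Fix such a sample path.

The bound on $K$ bounds $\dot\omega$ and all frequency differences. Summing (1) over the buses then bounds $\sum_jD_j\omega_j$, and hence $\omega$. By (11), $P$ is bounded too.

Let $F_T$ be the time-$T$ map of the loop with all loads continuous. By (7) and monotonicity, for each fixed $T$,
$$\|z(t+T)-F_T(z(t))\|\le\kappa\int_t^{t+T}|\delta|\ \longrightarrow\ 0\qquad(t\to\infty).$$
On the compact closure of the trajectory, the functions $z\mapsto\|F_T(z)-z^*\|$ are continuous. They decrease to zero as $T\to\infty$, by (7) and the hypothesis. By Dini's theorem they do so uniformly. Letting $t\to\infty$ and then $T\to\infty$ gives $z(t)\to z^*$. The loads converge as in Theorem 1. ∎

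## V. Case studies

### A. The 16-generator network

Consider model (1)–(2) with the data of [1, Section V] and exact measurements. Twelve of the sixteen buses are undamped, and all buses except bus 1 carry controllable loads. The disutilities are quadratic with $\alpha_l<0.5$, and $M_j\ge4.0106$ s. Hence $\alpha_l/M_j<1/8\ \mathrm s^{-1}$.

Suppose each of buses $2,\dots,16$ has a load strictly inside its limits at the optimum. Along a trajectory of the continuous loop with $\dot U\equiv0$, identity (7) forces $\omega_j\equiv\omega^*$ for $j\ge2$. Then $(CP)_8$ is constant. Bus 8 is adjacent to bus 1, so (2) gives $\omega_1\equiv\omega^*$, and (11) gives $P=P^*$. By LaSalle's principle the continuous loop converges.

Theorem 3 now gives almost sure convergence for Poisson clocks with any mean waiting time up to 8 s. That is 32 times the period simulated in [1].

### B. A single bus

Take one bus with parameters $M,D>0$ and $P^m=0$. Give it one load with $f(\nu)=\alpha\nu$, no limits, and a Poisson clock of rate $\lambda$. A waiting time $T$ multiplies the sampled frequency by $1-(1+\alpha/D)X$, where $X=1-e^{-DT/M}$. With $\gamma=D/M$,
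$$\mathbb EX=\frac{\gamma}{\lambda+\gamma},\qquad\mathbb EX^2=\frac{2\gamma^2}{(\lambda+\gamma)(\lambda+2\gamma)} .$$
The multiplier has mean square below one exactly when $\alpha<D+\lambda M$. A particular network can therefore tolerate slower clocks than (6) requires. Here the margin vanishes as $D\to0$.

## VI. Conclusion

In the linearized lossless model, frequency-based load control still solves OLC when strongly convex loads act only at independent random times satisfying (6). For Poisson clocks, $\alpha/M$ is the exact rate needed for a guarantee on all networks. No periodic clock gives such a guarantee.

Our results do not cover sampled loads at buses without inertia, delays between measurement and action, or nonlinear power flows. We also leave open the best condition when a positive lower bound on the damping is known.

## VII. Appendix

Consider a star with hub parameters $M,D$, leaf parameters $M_k,D_k$ and line coefficients $\xi_k$. Let $w$ be the hub frequency. By (1)–(2), the transfer function $H$ from $-d$ to $w$ satisfies

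$$\frac1{H(s)}=Ms+D+\sum_k\Big(\frac s{\xi_k}+\frac1{M_ks+D_k}\Big)^{-1}.\tag{12}$$

### A. Proof of Theorem 2, statement 1

We build a star with many fast modes, whose energy grows on average at each tick. Each mode contributes little to the hub frequency. This makes the fluctuations small enough for growth on average to exclude convergence almost surely.

After rescaling power, we may assume that the hub inertia is $1$ and the gain is $a:=\alpha/M>p(0)$. Let $z_n$ be the state at the $n$th tick.

*Step 1: Reduction to the linear loop.* Consider the loop without load limits, in which $f(\nu)=a\nu$. It suffices to find a positive definite quadratic form $Q$ such that, in this loop,

$$\mathbb E\big[Q(z_{n+1})^{-1/4}\mid z_n\big]\le Q(z_n)^{-1/4}\qquad\text{whenever }z_n\ne0.\tag{13}$$

Indeed, a nonnegative supermartingale is almost surely bounded. So a linear trajectory from a nonzero state tends to zero with probability zero.

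In the loop with limits, almost surely $z_n\neq0$ for all $n$, because $z$ is analytic in $t$ between ticks and the waiting times have a density. A trajectory that tends to zero is unsaturated from some tick $n$ on. It then coincides with the linear trajectory from $z_n$ driven by the later waiting times, which are independent of $z_n$. A union over $n$ finishes the reduction.

*Step 2: The network.* We choose, in this order, a large integer $m$, rationally independent numbers $\nu_1,\dots,\nu_m\ge1$, a large $R$, a small $\phi_0>0$ and a small $\gamma>0$. Set
$$\Omega_0=0,\qquad\Omega_k=R\nu_k,\qquad\phi_k=\sqrt{(1-\phi_0^2)/m}\qquad(1\le k\le m),$$
so that $|\phi|=1$. Let $H(s)=\sum_{k=0}^m\phi_k^2s/(s^2+\Omega_k^2)$. We realize $H$ by Foster's synthesis [16].

As a function of $u=s^2$,
$$sH(s)=1-\sum_{k\ge1}\frac{\phi_k^2\Omega_k^2}{u+\Omega_k^2}.$$
This function increases between its poles, equals $\phi_0^2>0$ at $u=0$, and tends to $1$ at infinity. Its $m$ zeros are therefore simple and negative, and its reciprocal has positive residues there. Thus
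$$\frac1{H(s)}=s+\sum_{k=1}^m\frac{\xi_ks}{s^2+\xi_k/M_k}\qquad\text{for some }\xi_k,M_k>0 .$$
This is (12) for an undamped star with $m$ leaves. Comparing $H$ with its modal expansion shows that the star has natural frequencies $\Omega_k$. Its modes, orthonormal with respect to the inertias, have hub components $\phi_k$.

Give every bus the damping $D_j=\gamma M_j$. Between ticks, the modal coordinates $u_k$ of $\omega$ obey $\ddot u_k+\gamma\dot u_k+\Omega_k^2u_k=0$. Put $v_k=\dot u_k+i\Omega_ku_k$, so that $v\in\mathbb R\times\mathbb C^m$.

Just after a tick of the linear loop, $v$ is a linear function of $z$. It vanishes only at the equilibrium $z=0$, so we may use $v$ as coordinates. Let $v(t)$ be the free evolution from $v$, and let $T$ be the next waiting time. The state just after the next tick is

$$v^+=v(T)-\delta\phi,\qquad\delta=a\big(w(T)-w(0)\big)=a\int_0^T\phi^T\operatorname{Re}v(t)\,dt .\tag{14}$$

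**Lemma 4.** There are $\gamma_0>0$ and $\kappa_m$, depending only on $p$ and $m$, such that $\mathbb E|v^+|^{-2/3}\le\kappa_m|v|^{-2/3}$ whenever $v\ne0$, $R\ge2$, $\phi_0\le0.1$ and $0\le\gamma\le\gamma_0$.

*Proof:* Take $\gamma_0\le0.1$. Since $\frac d{dt}|v_k|^2=-2\gamma\dot u_k^2$, each $|v_k(t)|$ is nonincreasing and decays at rate at most $\gamma$. Let $T\in[n,n+1]$ with $n$ an integer, and put $r:=|v(n)|\ge e^{-\gamma n}|v|$.

Suppose first that $v_0(n)^2\ge\frac34r^2$. Then $|\phi^T\operatorname{Re}v(T)|\le\phi_0r+r/2\le0.6r$. Minimizing over $\delta$ in (14) gives
$$|v^+|^2\ge(0.75e^{-2\gamma}-0.36)r^2\ge r^2/4 .$$

Otherwise $|v_k(n)|^2\ge r^2/(4m)$ for some $k\ge1$. A tick does not change imaginary parts, so
$$|v^+|\ge|\Omega_ku_k(T)|=Ae^{-\gamma(T-n)/2}|\sin(\tilde\Omega T+\psi)| .$$
Here $\tilde\Omega=(\Omega_k^2-\gamma^2/4)^{1/2}\ge1$, while $\psi$ and $A\ge|v_k(n)|/2$ do not depend on $T$.

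The function $|\sin|^{-2/3}$ is locally integrable. In both cases, therefore,
$$\int_n^{n+1}|v^+|^{-2/3}\,dT\le\kappa\, m^{1/3}e^{2\gamma n/3}|v|^{-2/3}$$
with an absolute constant $\kappa$. For small $\gamma_0$, these bounds are summable against the exponentially decaying density $p$. ∎

*Step 3: Mean growth when $\gamma=0$.* Now $v_k(t)=v_ke^{i\Omega_kt}$. Define

$$b:=\phi_0v_0,\qquad y(t):=\sum_{k\ge1}\frac{\phi_k}{\Omega_k}\operatorname{Im}v_k(t),\qquad\sigma_y^2:=\frac12\sum_{k\ge1}\frac{\phi_k^2}{\Omega_k^2}|v_k|^2,$$

and put $y_0:=y(0)$ and $\Sigma:=b^2+y_0^2+\sigma_y^2$. Then $\delta=a(bT+y(T)-y_0)$, and

$$|b|\le\phi_0|v|,\qquad|y(t)|\le|v|/R,\qquad\sigma_y\le|v|/R,\qquad|\dot y(t)|\le|v|.\tag{15}$$

Take
$$Q(v):=\epsilon v_0^2+\sum_{k\ge1}|v_k|^2-\theta by_0,\qquad\epsilon:=\frac{a\,\mathbb ET^2}{4\,\mathbb ET},\qquad\theta:=2a^2\mathbb ET-2a\epsilon .$$

In Steps 3 and 4, the positive constants $\kappa$ and $\eta$ depend only on $a$ and $p$. The symbol $o(\cdot)$ refers to $R\to\infty$ and $\phi_0\to0$ with $m$ and the $\nu_k$ fixed, uniformly in $v$. All estimates are for $R$ large and $\phi_0$ small.

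By (15), $\eta|v|^2\le Q(v)\le\kappa|v|^2$. The tick replaces $b$ by $b-\phi_0^2\delta$ and $y_0$ by $y(T)$. So $\Delta:=Q(v^+)-Q(v)$ equals

$$\Delta=\delta^2-2\delta\dot y(T)-2\epsilon b\delta-\theta b\big(y(T)-y_0\big)+\phi_0^2\big[(\epsilon-1)\delta^2+\theta\delta y(T)\big].\tag{16}$$

For any fixed integrable function $q$ on $[0,\infty)$, the Riemann–Lebesgue lemma gives $\int qy=o(\sigma_y)$ and $\int qy^2=\sigma_y^2\int q+o(\sigma_y^2)$. Hence

$$\mathbb E\delta=a(b\,\mathbb ET-y_0)+o(\sqrt\Sigma),$$

$$\mathbb E\delta^2=a^2\big(b^2\mathbb ET^2-2by_0\mathbb ET+y_0^2+\sigma_y^2\big)+o(\Sigma).$$

Integrating by parts and using $\int p'=-p(0)$,

$$2\,\mathbb E[\delta\dot y(T)]=-2ab\int(tp)'y-a\int p'(y-y_0)^2=a\,p(0)(y_0^2+\sigma_y^2)+o(\Sigma).$$

Substitute these into (16). The choice of $\theta$ cancels the terms in $by_0$, leaving

$$\mathbb E\Delta=\tfrac12a^2(\mathbb ET^2)\,b^2+a\big(a-p(0)\big)(y_0^2+\sigma_y^2)+o(\Sigma)\ \ge\ \eta\Sigma.\tag{17}$$

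*Step 4: Fluctuations when $\gamma=0$.* By rational independence, the constant term of the trigonometric polynomial $y^4$ equals the fourth moment of the same sum with independent uniform phases. That moment is at most $3\sigma_y^4$. So $\mathbb Ey(T)^4\le4\sigma_y^4$, and hence $\mathbb E\delta^4\le\kappa\Sigma^2$.

The same argument applied to $\dot y$, together with $\phi_k^2\le1/m$ for $k\ge1$, gives $\mathbb E\dot y(T)^4\le|v|^4/m^2$. Also $\Sigma\le|v|^2/m$ by (15). The Cauchy–Schwarz inequality in (16) now yields $\mathbb E\Delta^2\le\kappa\Sigma|v|^2/m$.

Let $Y:=\Delta/Q(v)$. By (17), $\mathbb EY^2\le(\kappa/m)\,\mathbb EY$. Since $\kappa$ does not depend on $m$, we can fix $m$ so that $4\,\mathbb EY^2\le\mathbb EY/8$.

For $Y\ge-3/4$, Taylor's theorem gives $(1+Y)^{-1/4}\le1-Y/4+4Y^2$. The right side is positive for all $Y$. Therefore

$$\mathbb E(1+Y)^{-1/4}\le1-\tfrac18\mathbb EY+\mathbb E\big[(1+Y)^{-1/4};\,Y<-\tfrac34\big].\tag{18}$$

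By (15) and (16),
$$|Y|\le\kappa\Big(\frac{|\delta|}{|v|}+\frac{\delta^2}{|v|^2}+\frac1R\Big),\qquad\frac{|\delta|}{|v|}\le a\Big(\phi_0T+\frac2R\Big).$$
Fix $R$ so large that the estimates above hold and that $Y<-3/4$ forces $T\ge\eta/\phi_0$. The probability of this event is exponentially small in $1/\phi_0$. Lemma 4 bounds $\mathbb E(1+Y)^{-1/3}$ uniformly in $\phi_0$ and $v$. By Hölder's inequality, the last term of (18) is exponentially small too.

On the other hand, with $R$ fixed and $\phi_0$ small, $\Sigma\ge b^2+\sigma_y^2\ge\phi_0^2|v|^2$. So $\mathbb EY\ge\eta\phi_0^2$. We can thus fix $\phi_0$ such that

$$\sup_{|v|=1}\ \mathbb E\big[(Q(v^+)/Q(v))^{-1/4}\big]<1.\tag{19}$$

*Step 5: Positive damping.* Keep the same $Q$. For each $T$, the vector $v^+$ in (14) is continuous in $(\gamma,v)$. By Lemma 4, the integrands in (19) are uniformly integrable over $0\le\gamma\le\gamma_0$ and $|v|=1$. Their expectation is therefore continuous on this compact set, and (19) persists for some $\gamma>0$. This gives (13) on a test star. ∎

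### B. Proof of Theorem 2, statement 2

Let $T$ be the period, and put $\Omega_n:=n\pi/T$. Drive a damped star with the square wave

$$d(t)=\operatorname{sign}\sin(\pi t/T)=\frac4\pi\sum_{n\text{ odd}}\frac{\sin\Omega_nt}{n}.$$

The unforced star is asymptotically stable, by Theorem 1 with no loads. So there is a unique periodic response. Its hub frequency is continuous and has an absolutely convergent Fourier series. For every integer $k$,

$$w(kT)=(-1)^kS,\qquad S:=-\frac4\pi\sum_{n\text{ odd}}\frac{\operatorname{Im}H(i\Omega_n)}{n}.$$

Suppose $\alpha S>1$. Then the sampled load is strictly saturated at every tick and reproduces the square wave, so the periodic response is a closed-loop orbit. The difference between this orbit and a nearby trajectory follows the unforced dynamics as long as the load values agree. By (7) its norm does not increase, so the load values agree forever, and the difference tends to zero. The orbit is therefore attracting.

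It remains to achieve $\alpha S>1$. Since $\sum_{n\text{ odd}}1/n$ diverges, there is a finite set $I$ of odd integers with
$$M\Omega_n>D\quad(n\in I),\qquad\frac2{\pi D}\sum_{n\in I}\frac1n>\frac1\alpha .$$
Attach one leaf for each $n\in I$, with a small line coefficient $\xi>0$ and with inertia defined by
$$\frac{\xi}{M_n}=\Omega_n^2-\frac{\xi\Omega_n}{M\Omega_n-D}.$$

First take the leaves undamped. At $s=i\Omega$, leaf $n$ contributes $i\xi\Omega/(\xi/M_n-\Omega^2)$ to (12). This equals $-i(M\Omega_n-D)$ at $\Omega=\Omega_n$. At every other harmonic it tends to zero with $\xi$. Hence, as $\xi\to0$,

$$H(i\Omega_n)\to\frac1{D+iD}\quad(n\in I),\qquad H(i\Omega_n)\to\frac1{D+iM\Omega_n}\quad(n\notin I).$$

All these limits have negative imaginary part, equal to $-1/(2D)$ for $n\in I$.

For all large $n$, (12) gives $|H(i\Omega_n)|\le2/(M\Omega_n)$, uniformly in small $\xi$ and in the leaf dampings. By dominated convergence, $\alpha S>1$ for some small $\xi$. With this $\xi$ fixed, dominated convergence shows that the inequality persists for small positive leaf dampings. ∎
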